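# Pooling with Unknown Peers in Nonparametric Panel Quantile Regression: Individual Oracle Bounds and Minimax Rates under Approximate Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneity pursuit estimates an individual's curve more precisely by pooling it with similar individuals. Its theory usually assumes a few large, exactly homogeneous and well separated groups. This article removes the group structure from nonparametric quantile regression with individual effects, $n$ individuals and $T$ periods. We assume independent individuals, bounded curves, and bounds on the covariate and error densities given each individual's past. One estimator then attains, for every individual, the squared-error rate of pooling with any set of $N$ peers, plus $\log(en/N)/T$. The peers are unknown and the other individuals may be arbitrary. For Hölder curves of smoothness $d$, the bound is minimax for every profile of distances, up to constants and an additive $1/T$. It also gives the minimax rate under approximate homogeneity with $K$ groups, for all $2\le K\le n$ and all $T$. This estimator is not computationally efficient. With independent and identically distributed periods, Lipschitz error densities and known $d\ge1$, a polynomial-time estimator pays $T^{-4d/(4d+1)}$ instead, up to a logarithm. Under the bipartite planted clique conjecture, this exponent cannot be improved when $n$ is a power of $T$ and $K\asymp n^b$ with $1/2<b<1$.

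## 1 Introduction

A panel often has too few periods to estimate each individual's regression function well, and too much heterogeneity to justify one common function. Latent groups are a standard compromise (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016; Vogt and Linton, 2017).

Zhang, Wang, Lian and Li (2021) developed this approach for nonparametric quantile regression with individual effects. They showed that a fused spline criterion has a local minimizer equal to the estimator that knows the groups. Their theory needs a fixed number of separated groups of comparable size, identical curves within each group, and $T$ much larger than $n^2$. They close by asking for a theory of approximate homogeneity with a diverging number of groups.

This question raises two issues. The first is what to guarantee. When groups are only an approximation, as in Bonhomme, Lamadon and Manresa (2022), recovering them is no longer the goal. A bound on the average error is not enough either, because it says little about a small group. The application of Zhang et al. (2021), for example, finds a group of two weather stations. A more useful benchmark is the error that *each* individual would have if we knew whom to pool it with.

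The second issue is how to find these peers. The natural method compares individuals in pairs (Chen, Luo and Spindler, 2020; Blanchard, Fermanian and Marienwald, 2024). For curves of smoothness $d$, a test based on two individuals cannot resolve squared distances below $T^{-4d/(4d+1)}$ (Ingster and Suslina, 2003).

Related work in multitask learning restricts the problem in other ways. Cai and Pu (2024) give nonparametric rates for transfer from given sources. Li, Cai and Li (2022) select sources in sparse linear models under a condition that separates useful sources from the rest. Duan and Wang (2023) give task-wise bounds in parametric models when most tasks follow a common structure. Hanneke and Kpotufe (2022) show that not knowing the useful sources has a price in general.

Closest in spirit is list-decodable estimation, where most of the data are arbitrary (Charikar, Steinhardt and Valiant, 2017). For Gaussian means, Diakonikolas, Kane and Stewart (2018) obtain a squared error logarithmic in the inverse fraction of good observations, when these far outnumber the dimension.

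This article makes three contributions. First, Theorem 1 bounds the error of every individual without any group structure. Under the independence, boundedness and density assumptions of Section 3, if the curve $m_i$ has Hölder smoothness $d$, then
$$
\mathbb E\|\widehat m_i-m_i\|^2\le C\min_{S\ni i}\Big\{\frac1{|S|}\sum_{j\in S}\|m_j-m_i\|^2+(|S|T)^{-\frac{2d}{2d+1}}+\frac{\log(en/|S|)}{T}\Big\}. \tag{1}
$$
The first two terms are the error of pooling over a known set $S$. The third is the whole price of not knowing $S$. When $n$ is polynomial in $T$, it is far below the resolution of pairwise tests. It is also smaller, by a factor of order $|S|$, than the usual penalty for selecting among all subsets of that size. To our knowledge no such bound was available, even for mean regression.

Second, Theorems 2 and 3 give matching lower bounds. In particular, for $2\le K\le n$ groups with mean squared within-group dispersion $\delta^2$, the minimax average risk is of order
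$$
\min\Big\{T^{-\frac{2d}{2d+1}},\ \delta^2+\Big(\frac K{nT}\Big)^{\frac{2d}{2d+1}}+\frac{\log K}T\Big\}.
$$

Third, Theorems 4 and 5 describe what can be computed. Under further regularity conditions, the price $T^{-4d/(4d+1)}$ is attainable in polynomial time, up to a logarithm. Under the bipartite planted clique conjecture, no polynomial-time method improves this exponent when $n$ is a power of $T$ and $K\asymp n^b$ with $1/2<b<1$.

The estimator adapts the predictive recursion of Newton (2002). The deterministic inequality behind it comes from online learning (Cesa-Bianchi, Mansour and Stoltz, 2007; Koolen, Adamskiy and Warmuth, 2012; Orseau, Lattimore and Legg, 2017). The last step of its analysis is a standard Gibbs posterior argument (Zhang, 2006). The new step shows that the recursion learns a prior with substantial mass near every well populated curve, whatever the other individuals do.

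Section 2 defines the estimator, Section 3 gives its theory, and Section 4 treats computation. Section 5 concludes, and Section 6 contains the proofs.

## 2 Model Settings and Methodology

### 2.1 Quantile regression models without a group structure

Fix $\tau\in(0,1)$. For $1\le i\le n$ we observe $\mathcal D_i=\{(x_{it},y_{it}):1\le t\le T\}$, where $x_{it}\in[0,1]$ and
$$
y_{it}=\mu_i+m_i(x_{it})+e_{it},\qquad \int_0^1m_i(x)\,dx=0 .
$$
The error $e_{it}$ has conditional $\tau$-quantile zero, and the effects $\mu_i\in\mathbb R$ are unrestricted. All of these objects may depend on $\tau$, so an individual may have different peers at different levels.

Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and call a function *centered* if its integral is zero. For $d>0$ let $q=\lceil d\rceil-1$. The Hölder ball $\mathcal H(d,R)$ consists of the centered functions with
$$
\max_{0\le l\le q}\|f^{(l)}\|_\infty\le R,\qquad |f^{(q)}(x)-f^{(q)}(x')|\le R|x-x'|^{d-q}.
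$$
These balls decrease as $d$ increases. Put
$$
\beta=\frac{2d}{2d+1},\qquad \gamma=\frac{4d}{4d+1}.
$$
The *distance profile* $0=r_{i,1}\le\dots\le r_{i,n}$ of individual $i$ is the ordered list of the distances $\|m_j-m_i\|$, $1\le j\le n$.

### 2.2 A dictionary of curves

Let $\pi$ be a probability distribution on a countable set of centered functions bounded by $2R$. We require $\pi(-g)=\pi(g)$ and $\pi(0)\ge1/2$. Define
$$
\ell(g)=\log\frac1{\pi(g)},\qquad D_M(f)=\min_g\Big\{\|f-g\|^2+\frac{\ell(g)}M\Big\}.
$$
This is the index of resolvability of Barron and Cover (1991). It measures the error of learning $f$ from $M$ observations. Taking $g=0$ gives
$$
D_M(f)\le\|f\|^2+1/M. \tag{2}
$$
Lemma 2 in Section 6.2 constructs one $\pi$ such that, for every $d>0$,
$$
D_M(f)\le C(d,R)\,M^{-\beta}\qquad\text{for all } f\in\mathcal H(d,2R),\ M\ge1. \tag{3}
$$
Theorem 1 allows any admissible $\pi$. All statements about Hölder curves use the one from Lemma 2.

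### 2.3 Estimation by recursive pooling

Let $\rho_\tau(v)=v(\tau-I\{v\le0\})$, and let $\widehat q_j$ be the $\lceil\tau T\rceil$-th smallest of $y_{j1},\dots,y_{jT}$. For a constant $\eta>0$, integrate out the individual effect:
$$
L_j(g)=\int_{|\mu-\widehat q_j|\le R+2}\exp\Big\{-\eta\sum_{t=1}^T\rho_\tau\big(y_{jt}-\mu-g(x_{jt})\big)\Big\}\,d\mu .
$$
Also put $\bar L_j(g)=\sum_h\pi(h)L_j(g+h)$, which lets individual $j$ deviate from a shared curve $g$. For a distribution $w$, write $w(F)=\sum_gw(g)F(g)$. Let $w*\pi$ be the law of the sum of independent draws from $w$ and $\pi$.

To estimate $m_i$, first learn a prior from the other individuals. For each step size $\alpha\in\{1/2,1/4,\dots\}$, set $w_0^\alpha=\pi$ and, for $j=1,\dots,n$,
$$
w_j^\alpha(g)=w_{j-1}^\alpha(g)\Big\{1-\alpha+\alpha\frac{\bar L_j(g)}{w_{j-1}^\alpha(\bar L_j)}\Big\}\quad\text{if } j\ne i,\qquad w_i^\alpha=w_{i-1}^\alpha. \tag{4}
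$$
Each $w_j^\alpha$ is a probability distribution. The learned prior and the estimator are
$$
W=\frac12\pi+\frac12\sum_\alpha\frac\alpha n\sum_{j=1}^nw_{j-1}^\alpha*\pi*\pi,\qquad
\widehat m_i=\frac{\sum_g g\,L_i(g)W(g)}{W(L_i)}. \tag{5}
$$
The procedure never forms groups. It uses neither the number of groups, nor their sizes, nor the smoothness.

## 3 Non-asymptotic Theory

Fix $B\ge2$ and $R>0$. The *past* of individual $i$ at time $t$ is $\{(x_{is},y_{is}):s<t\}$. We use the following assumptions.

- **(A1)** The samples $\mathcal D_1,\dots,\mathcal D_n$ are independent.
- **(A2)** Given the past, $x_{it}$ has a density on $[0,1]$ with values in $[1/B,B]$.
- **(A3)** Given the past and $x_{it}$, the distribution function $F_{it}$ of $e_{it}$ satisfies $F_{it}(0)=\tau$. On $[-1/B,1/B]$ it has a density with values in $[1/B,B]$.
- **(A4)** $\|m_i\|_\infty\le R$.

The covariate and error laws may differ across individuals and periods, and no moments are needed. A *Gaussian panel* has independent uniform covariates and independent unit-variance normal errors with $\tau$-quantile zero. We take $B$ large enough that Gaussian panels satisfy all our density conditions. Constants $c,C$ depend only on $\tau,B,R,\eta$ and, for Hölder curves, on $d$.

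For a set $S\ni i$ of size $N$, define
$$
\Psi_i(S)=\frac1N\sum_{j\in S}D_T(m_j-m_i)+D_{NT}(m_i)+\frac{\log(en/N)}T,
$$
and let $\Psi_i=\min\{D_T(m_i)+1/T,\ \min_{S\ni i}\Psi_i(S)\}$.

**Theorem 1 (Individual oracle inequality).** *Suppose that (A1)–(A4) hold and $0<\eta\le\eta_0$, where $\eta_0>0$ depends only on $B$ and $R$. For all $n,T\ge1$, every $i$ and every $u\ge0$,*
$$
\mathbb P\big\{\|\widehat m_i-m_i\|^2>C(\Psi_i+u/T)\big\}\le4e^{-u}.
$$
*In particular, $\mathbb E\|\widehat m_i-m_i\|^2\le C\Psi_i$. If (A2)–(A4) hold only for the members of a set $S\ni i$, both bounds hold with $\Psi_i(S)$ in place of $\Psi_i$.*

From now on $\eta\in(0,\eta_0]$ is fixed. Inequality (1) follows from (2) and (3), and it needs smoothness of $m_i$ only. The first entry in $\Psi_i$ shows that pooling never worsens the single-individual rate $T^{-\beta}$. The last assertion lets all individuals outside $S$ violate the model, even if they are the vast majority.

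**Remark 1.** Peers need not be close, since it suffices that their differences from $m_i$ be simple. If $m_j-m_i\in\mathcal H(d',2R)$ for $j\in S$, with $d'>d$, then the first term of $\Psi_i(S)$ is $O(T^{-2d'/(2d'+1)})$. This holds even when the distances are of order one.

We next ask whether the bound can be improved. Let $\mathcal P$ be the set of laws that satisfy (A1)–(A3) and have all curves in $\mathcal H(d,R)$. For a sequence $0=r_1\le\dots\le r_n$, consider two subsets:

- $\mathcal P^{\rm o}(r)$ requires $\|m_j-m_1\|\le r_j$ for every $j$, so the peers of individual 1 are known.
- $\mathcal P(r)$ requires $r_{1,N}\le r_N$ for every $N$, so only their distances are known.

Let $\mathcal R^{\rm o}(r)$ and $\mathcal R(r)$ be the minimax mean squared errors for estimating $m_1$ over these sets. Put
$$
\psi^{\rm o}(r)=\min_N\{r_N^2+(NT)^{-\beta}\},\qquad
\psi(r)=T^{-\beta}\wedge\min_N\Big\{r_N^2+(NT)^{-\beta}+\frac{\log(en/N)}T\Big\}.
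$$

**Theorem 2 (Every distance profile).** *For all $n\ge2$, $T\ge1$ and $r$,*

*(i) $c\,\psi^{\rm o}(r)\le\mathcal R^{\rm o}(r)\le C\{\psi^{\rm o}(r)+1/T\}$;*

*(ii) $c\,\psi(r)-1/T\le\mathcal R(r)\le C\psi(r)$, and estimator (5) attains the upper bound. The term $-1/T$ can be dropped if $r_{\lfloor n/2\rfloor+1}\ge T^{-1/2}$.*

Thus, up to constants and $1/T$, the logarithmic term is the exact price of not knowing the peers. Estimator (5) pays nothing further for not knowing $r$ or $d$.

For approximate homogeneity, let $\mathcal P(K,\delta)$ consist of the laws in $\mathcal P$ for which some functions $g_1,\dots,g_K$ satisfy
$$
\frac1n\sum_{i=1}^n\min_{k\le K}\|m_i-g_k\|^2\le\delta^2 .
$$
The groups may have any sizes and need not be separated.

**Theorem 3 (Approximate homogeneity).** *For all $2\le K\le n$, $T\ge1$ and $\delta\ge0$,*
$$
\inf_{\check m}\sup_{\mathcal P(K,\delta)}\frac1n\sum_{i=1}^n\mathbb E\|\check m_i-m_i\|^2\ \asymp\ T^{-\beta}\wedge\Big\{\delta^2+\Big(\frac K{nT}\Big)^\beta+\frac{\log K}T\Big\}.
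$$
*Estimator (5) attains this rate without knowing $K$, $\delta$ or $d$.*

The term $\log K/T$ is analogous to the clustering term in graphon estimation (Gao, Lu and Zhou, 2015). When the groups are separated, they can also be recovered exactly.

**Corollary 1.** *Consider a law in $\mathcal P$ with $n\ge2$, and a partition into groups of size at least $N$. Suppose that $\|m_i-m_j\|\le\delta$ within groups and $\|m_i-m_j\|\ge\Delta$ between groups. There is a constant $C_*$ such that, if*
$$
\Delta^2\ge C_*\{\delta^2+(NT)^{-\beta}+\log n/T\},
$$
*then with probability at least $1-4/n$, the pairs with $\|\widehat m_i-\widehat m_j\|<\Delta/2$ are exactly the pairs in the same group.*

On this event, refitting within the recovered groups reproduces the known-group estimator. The number of groups may diverge, and $n$ may be much larger than $T$.

**Remark 2.** Suppose that the law is in $\mathcal P$ and that $m_i$ is a Lipschitz function, with values in $L^2$, of a latent type in $[0,1]^p$. Then one may take $\delta=O(K^{-1/p})$ for every $K$. Theorem 3 bounds the average risk by a multiple of $(nT)^{-2/(2+p+1/d)}+\log(en)/T$, although no two curves need be equal.

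**Remark 3.** Assumptions (A2) and (A3) allow serial dependence, but they differ from the $\alpha$-mixing condition of Zhang et al. (2021). Suppose instead that they hold without conditioning on the past, and that the series are stationary and uniformly geometrically $\beta$-mixing. Keep every $s$-th period, with $s=\lceil C\log(enT)\rceil\le T$. The retained panel is within total variation $1/T$ of one with independent periods. The upper bounds on the risk then hold with $T$ replaced by $\lfloor T/s\rfloor$.

## 4 Polynomial-Time Algorithm

Estimator (5) sums over nets of Hölder balls, which are exponentially large. This section asks how much of its accuracy is available in polynomial time. We add one assumption.

- **(A5)** For each $i$, the pairs $(x_{it},e_{it})$ are independent and identically distributed over $t$. The conditional density of $e_{it}$ given $x_{it}$ is $B$-Lipschitz on $[-1/B,1/B]$.

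Let $\lambda=\log(enT)$. Let $V_J$ be the space of piecewise polynomials of degree $q$ on $J$ equal cells, with orthogonal projection $P_J$. The algorithm below adapts the test-then-average method of Blanchard et al. (2024) to quantile curves.

**Algorithm 1.** If $T<3\lambda$, return $\widetilde m_i=0$. Otherwise let $H$ be the largest power of two not exceeding $(T/\lambda)^{2/(4d+1)}$, and proceed as follows.

1. Take three disjoint blocks of $T'=\lfloor T/3\rfloor$ periods. For each individual $j$ and block $l$, fit a $\tau$-quantile regression over $V_H$. Subtract its integral, and call the result $\widehat f_{jl}$.
2. Compute $\widehat d_{ij}=\langle\widehat f_{i1}-\widehat f_{j1},\widehat f_{i2}-\widehat f_{j2}\rangle$.
3. By sorting, find a nonempty set $\widehat S$ that minimizes $\max_{j\in S}\widehat d_{ij}+(|S|T)^{-\beta}$. Let $\widehat N=|\widehat S|$.
4. Let $J$ be the largest power of two not exceeding $H\wedge(\widehat NT)^{1/(2d+1)}$. Return the projection $\widetilde m_i$ of $\widehat N^{-1}\sum_{j\in\widehat S}P_J\widehat f_{j3}$ onto $\{f:\|f\|\le R\}$.

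The fits in Step 1 are linear programs, so the algorithm runs in polynomial time.

**Theorem 4.** *Let $d\ge1$ be known. For every law in $\mathcal P$ that satisfies (A5), and every $i$,*
$$
\mathbb E\|\widetilde m_i-m_i\|^2\le C\min_N\big\{r_{i,N}^2+(NT)^{-\beta}\big\}+C(\lambda/T)^\gamma .
$$
*If the law is also in $\mathcal P(K,\delta)$, the average risk is at most $C[T^{-\beta}\wedge\{\delta^2+(K/(nT))^\beta\}]+C(\lambda/T)^\gamma$.*

The matching lower bound is conditional on a weak form of the bipartite planted clique conjecture of Brennan and Bresler (2020).

- **(BPC)** Let $n',H,N,k$ be integer sequences with $n'\to\infty$ and $\log H\asymp\log n'$. Suppose that $N\le(n')^{1/2-\epsilon}$ and $k\le H^{1/2-\epsilon}$ for some $\epsilon>0$. Under the null, an $n'\times H$ matrix has independent fair bits. Under the alternative, a uniformly chosen $N\times k$ submatrix is set to one. No randomized polynomial-time test has both error probabilities tending to zero.

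As usual in such reductions, algorithms may use real arithmetic and draw uniform and normal variables.

**Theorem 5 (Computational barrier).** *Assume (BPC). Fix $d\ge1$, $a>0$, $b\in(1/2,1)$ and $\epsilon>0$, and let $n=\lceil T^a\rceil$ and $K=\lceil n^b\rceil$. No randomized polynomial-time estimator has average risk $O(T^{-\gamma-\epsilon})$ uniformly over the Gaussian panels in $\mathcal P(K,0)$.*

In this regime, under (A5) and (BPC), Theorems 3–5 determine the best polynomial-time rate up to arbitrarily small powers of $T$. It is
$$
T^{-\beta}\wedge\{\delta^2+(K/(nT))^\beta+T^{-\gamma}\}.
$$
For example, take $d=2$, $\delta=0$ and $n/K\ge T^{1/4}$. Up to logarithms, the risk is $T^{-4/5}$ without pooling, $T^{-8/9}$ with polynomial-time pooling, and $T^{-1}$ with unrestricted pooling. Even, Giraud and Verzelen (2024) found a related gap for recovering the labels of high-dimensional Gaussian mixtures by low-degree polynomials.

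## 5 Conclusions and Discussions

Under (A1)–(A4), the gain from pooling does not depend on the existence of groups. Each individual can use its best $N$ peers at an additive cost of $\log(en/N)/T$. The proof of Theorem 1 uses the quantile model only through the two moment bounds in (6) below, so it applies to any quasi-likelihood that satisfies them.

Three questions remain open. First, we do not determine the minimax risk below $1/T$ when most of the panel is known to share nearly the same curve, which includes the case $K=1$. Incidental parameter bias can matter there; see Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) for linear models. Second, the best polynomial-time rate for $K\le\sqrt n$ is not determined. Third, time effects and other forms of cross-sectional dependence are not covered.

## 6 Technical proofs

Auxiliary lemmas are proved at the end of the subsection that first uses them.

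### 6.1 Proofs of Theorem 1 and an auxiliary lemma

**Proof of Theorem 1.** Lemma 1 provides constants $0<\kappa\le1\le A$ and positive variables $\Omega_j$, each a function of $\mathcal D_j$, with the following property. For $\widetilde L_j=L_j/\Omega_j$ and every centered $g$ with $\|g\|_\infty\le6R$,
$$
\mathbb E\,\widetilde L_j(g)\le Ae^{-\kappa T\|g-m_j\|^2},\qquad
\mathbb E\,\widetilde L_j(g)^{-1}\le Ae^{AT\|g-m_j\|^2}. \tag{6}
$$
Every function to which we apply (6) is a sum of at most three dictionary elements, so it is centered and bounded by $6R$. Define
$$
\chi(g)=e^{-\kappa T\|g-m_i\|^2/2},\qquad \Phi=-\log W(\chi)\ge0 .
$$
Steps 1–3 bound $\Phi$, and Step 4 bounds the error in terms of $\Phi$. Since $W\ge\pi/2$, we always have
$$
\Phi\le\log2+TD_T(m_i). \tag{7}
$$
This handles the first entry of $\Psi_i$ and the set $S=\{i\}$.

Now fix $S\ni i$ with $N\ge2$. Put $S'=S\setminus\{i\}$ and $N'=N-1\ge N/2$. Let $g^*$ attain $D_{NT}(m_i)$, and let $h_j$ attain $D_T(m_j-m_i)$. Choose the step size with $N'/(4n)<\alpha\le N'/(2n)$. Write $w_j=w_j^\alpha$ and $v_j=w_{j-1}*\pi$.

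*Step 1. A deterministic inequality.* Each factor in braces in (4) is at least $1-\alpha$. We have $w_{j-1}(\bar L_j)=v_j(L_j)$ and $\bar L_j(g^*)\ge\pi(h_j)L_j(g^*+h_j)$. So for $j\in S'$, the factor at $g^*$ is also at least $\alpha\pi(h_j)\widetilde L_j(g^*+h_j)/v_j(\widetilde L_j)$. Therefore
$$
1\ge w_n(g^*)\ge\pi(g^*)(1-\alpha)^n\prod_{j\in S'}\alpha\pi(h_j)\frac{\widetilde L_j(g^*+h_j)}{v_j(\widetilde L_j)}.
$$
Since $(1-\alpha)^n\ge e^{-2\alpha n}\ge e^{-N'}$, taking logarithms gives
$$
\sum_{j\in S'}\log\frac{\widetilde L_j(g^*+h_j)}{v_j(\widetilde L_j)}\le\ell(g^*)+\sum_{j\in S'}\ell(h_j)+N'\log\frac{4en}{N'}. \tag{8}
$$
This holds for all values of the data.

*Step 2. The recursion puts mass near the peers.* Let
$$
\Phi_j=-\log\sum_gv_j(g)e^{-\kappa T\|g-m_j\|^2}.
$$
The distribution $v_j$ depends only on $\mathcal D_1,\dots,\mathcal D_{j-1}$. By (A1) and (6), for $j\in S'$,
$$
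\mathbb E\{e^{\Phi_j}v_j(\widetilde L_j)\mid\mathcal D_1,\dots,\mathcal D_{j-1}\}\le A .
$$
Successive conditioning gives the first bound below, and independence gives the second:
$$
\mathbb E\prod_{j\in S'}e^{\Phi_j}v_j(\widetilde L_j)\le A^{N'},\qquad
\mathbb E\prod_{j\in S'}\widetilde L_j(g^*+h_j)^{-1}\le A^{N'}e^{AT\sum_{j\in S'}\|g^*+h_j-m_j\|^2}.
$$
Apply Markov's inequality to both products, take logarithms, and add (8). With probability at least $1-2e^{-u}$,
$$
\sum_{j\in S'}\Phi_j\le\ell(g^*)+\sum_{j\in S'}\big\{\ell(h_j)+AT\|g^*+h_j-m_j\|^2\big\}+N'\log\frac{4eA^2n}{N'}+2u .
$$
Moreover, $\|g^*+h_j-m_j\|^2\le2\|g^*-m_i\|^2+2\|h_j-(m_j-m_i)\|^2$. Hence, on this event,
$$
\frac1{N'}\sum_{j\in S'}\Phi_j\le CT\Psi_i(S)+2u. \tag{9}
$$

*Step 3. Transfer from the peers to individual $i$.* We have $\pi(-h_j)=\pi(h_j)$ and
$$
\tfrac12\|g-h_j-m_i\|^2\le\|g-m_j\|^2+\|m_j-m_i-h_j\|^2 .
$$
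As $\kappa\le1$, it follows that
$$
(v_j*\pi)(\chi)\ge\pi(h_j)\sum_gv_j(g)\chi(g-h_j)\ge\exp\{-TD_T(m_j-m_i)-\Phi_j\}.
$$
By (5), $W\ge\frac\alpha{2n}\sum_{j\in S'}v_j*\pi$. The arithmetic-geometric mean inequality and (9) give, with probability at least $1-2e^{-u}$,
$$
\Phi\le\log\frac{2n}{\alpha N'}+\frac1{N'}\sum_{j\in S'}\{TD_T(m_j-m_i)+\Phi_j\}\le CT\Psi_i(S)+2u. \tag{10}
$$

*Step 4. The final update.* The prior $W$ does not use $\mathcal D_i$, so we condition on the other samples and treat $W$ as fixed. Let $\mathcal B=\{g:\chi(g)\ge e^{-\Phi-1}\}$. Then $e^{-\Phi}\le W(\mathcal B)+e^{-\Phi-1}$, so $W(\mathcal B)\ge e^{-\Phi}/2$.

By the Cauchy–Schwarz inequality, $W(\mathcal B)^2\le W(\widetilde L_i)\,W(I_{\mathcal B}/\widetilde L_i)$. On $\mathcal B$ we have $T\|g-m_i\|^2\le2(\Phi+1)/\kappa$. Thus (6) gives
$$
\mathbb E\,W(\widetilde L_i)^{-1}\le2A\exp\{\Phi+2A(\Phi+1)/\kappa\},\qquad \mathbb E\,W(\widetilde L_i\chi^{-2})\le A .
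$$
The function $\chi^{-2}$ is convex, so Jensen's inequality applied to (5) yields
$$
\exp\{\kappa T\|\widehat m_i-m_i\|^2\}\le W(\widetilde L_i\chi^{-2})/W(\widetilde L_i).
$$
Two more applications of Markov's inequality show that, with probability at least $1-2e^{-u}$,
$$
\kappa T\|\widehat m_i-m_i\|^2\le C(\Phi+1)+2u .
$$
Combining this with (7) or (10) proves the tail bound. Integrating over $u$ and using $\Psi_i\ge1/T$ proves the bound on the mean. The inequalities (6) were used only for members of $S$, which proves the last assertion. ∎

**Lemma 1.** *If individual $j$ satisfies (A2)–(A4) and $\eta\le\eta_0(B,R)$, then (6) holds.*

**Proof.** Let $z_0=9R+3$. By (A3),
$$
B^{-1}(|z|\wedge B^{-1})\le|F_{jt}(z)-\tau|\le B|z|\qquad\text{for all }z.
$$
The variable $Y=\rho_\tau(e_{jt}-z)-\rho_\tau(e_{jt})$ satisfies $|Y|\le|z|$. Given the past and $x_{jt}$, its mean is $\int_0^z\{F_{jt}(v)-\tau\}dv$. For $|z|\le z_0$ this mean lies in $[c_1z^2,Bz^2/2]$, where $c_1=c_1(B,R)>0$.

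Take $\eta_0=\min\{1/z_0,\ c_1/2,\ 1/(6RB^4)\}$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the conditional means of $e^{-\eta Y}$ and $e^{\eta Y}$ are at most $1-\eta c_1z^2/2$ and $1+Cz^2$.

Let $\Lambda(f)=\sum_t\{\rho_\tau(e_{jt}-f(x_{jt}))-\rho_\tau(e_{jt})\}$. Put $z=f(x_{jt})$, integrate over $x_{jt}$ using (A2), and iterate over $t$. For $\|f\|_\infty\le z_0$ this gives
$$
\mathbb Ee^{-\eta\Lambda(f)}\le e^{-c_2T\|f\|^2},\qquad \mathbb Ee^{\eta\Lambda(f)}\le e^{C_2T\|f\|^2}. \tag{11}
$$

Let $G=\{|\widehat q_j-\mu_j|\le R+1\}$. If $G$ fails, the $\lceil\tau T\rceil$-th smallest error lies outside $[-1/B,1/B]$. We have $F_{jt}(1/B)\ge\tau+B^{-2}$ and $F_{jt}(-1/B)\le\tau-B^{-2}$. The Azuma–Hoeffding inequality therefore gives $\mathbb P(G^c)\le2e^{-2T/B^4}$.

On $G$, set $\Omega_j=T^{-1/2}\exp\{-\eta\sum_t\rho_\tau(e_{jt})\}$. In the variable $v=\mu-\mu_j$, the range of integration in $L_j$ contains $[-1,1]$ and lies within $[-2R-3,2R+3]$. Put $f_v=v+g-m_j$. On the larger interval $\|f_v\|_\infty\le z_0$, and centering gives $\|f_v\|^2=v^2+\|g-m_j\|^2$. On $G$,
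$$
\widetilde L_j(g)\le\sqrt T\int_{|v|\le2R+3}e^{-\eta\Lambda(f_v)}dv,\qquad
\widetilde L_j(g)^{-1}\le\sqrt T\int_0^{T^{-1/2}}e^{\eta\Lambda(f_v)}dv,
$$
where the second bound uses Jensen's inequality. By (11), the right sides have means at most $Ce^{-c_2T\|g-m_j\|^2}$ and $Ce^{C_2T\|g-m_j\|^2}$.

On $G^c$, set $\Omega_j=e^{6\eta RT}L_j(0)$. Because $\rho_\tau$ is 1-Lipschitz, $e^{-12\eta RT}\le\widetilde L_j(g)\le1$ there. This event contributes at most $2e^{12\eta RT-2T/B^4}\le2$ to the second mean in (6). It contributes at most $2e^{-2T/B^4}$ to the first, which has the required form because $\|g-m_j\|\le7R$. ∎

### 6.2 Proofs of Theorems 2 and 3 and Corollary 1

Fix a smooth centered function $\varphi$ with compact support in $(0,1)$ and $\|\varphi\|=1$. For $\theta\in\mathbb R^H$ put
$$
f_\theta(x)=\sum_{h=1}^H\theta_h\varphi(Hx-h+1).
$$
Then $\|f_\theta\|^2=|\theta|^2/H$, where $|\cdot|$ is the Euclidean norm. There is $c_0\in(0,1]$ such that $f_\theta\in\mathcal H(d,R)$ whenever $\max_h|\theta_h|\le c_0H^{-d}$.

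Let $\mathcal C(H,s)=\{f_\theta:\theta\in\{-s,s\}^H\}$. All its members have norm $s$. Lemma 3 gives a risk of at least $cs^2$ when at most $M$ individuals share a random member and $s^2\le H/(MT)$. For a small constant $c_3$, the following two choices meet this condition and the Hölder constraint.

- **(C1)** $H=\lceil(MT)^{1/(2d+1)}\rceil$ and $s^2\le c_3(MT)^{-\beta}$.
- **(C2)** For $K\ge2$, take $M=1$, $H=\lfloor\log_2K\rfloor\wedge\lfloor T^{1/(2d+1)}\rfloor$ and $s^2\le c_3\{T^{-\beta}\wedge(\log K)/T\}$. This cube has at most $K$ members.

All lower bounds use Gaussian panels.

**Proof of Theorem 2.** For the upper bound in (ii), apply Theorem 1, (2) and (3), with $S$ a set of $N$ individuals nearest to individual 1 that contains it. For the upper bound in (i), apply the same result to the subpanel $\{1,\dots,N\}$.

For the lower bound in (ii), put $\varepsilon^2=\psi(r)$, and let $N$ be the largest index with $r_N\le\varepsilon/3$. Then
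$$
(NT)^{-\beta}+\log(en/N)/T\ge8\varepsilon^2/9 .
$$

*Case 1: $(NT)^{-\beta}\ge\varepsilon^2/2$.* Let individuals $1,\dots,N$ share a random member of the cube (C1), with $M=N$ and $s^2=\varepsilon^2\min(1/9,c_3/2)$. Give all others the zero curve. Their distance from $m_1$ is $s\le\varepsilon/3$, so the law is in $\mathcal P^{\rm o}(r)\subset\mathcal P(r)$. Lemma 3 gives a risk of at least $c\varepsilon^2$.

*Case 2: $(NT)^{-\beta}<\varepsilon^2/2$.* Now $\log(en/N)/T\ge\varepsilon^2/3$. If $N>n/2$, this forces $\varepsilon^2<9/T$, and the bound $c\psi(r)-1/T$ is trivial for $c\le1/9$. It also forces $r_{\lfloor n/2\rfloor+1}\le\varepsilon/3<T^{-1/2}$, so it cannot occur under the extra condition in (ii).

If $N\le n/2$, let $K=\lfloor n/N\rfloor\ge2$. Then $\log K\ge c\log(en/N)$ and $\varepsilon^2\le T^{-\beta}$, so (C2) allows some $s$ with $c\varepsilon\le s\le\varepsilon/6$. Assign $N-1$ of the individuals $2,\dots,n$ to each member of that cube, and give the rest the zero curve. Draw $m_1$ uniformly from the cube. At least $N$ distances from $m_1$ are zero, and all are at most $\varepsilon/3$. Hence the law is in $\mathcal P(r)$. The other curves do not depend on the draw, so Lemma 3 applies with $M=1$ and gives a risk of at least $c\varepsilon^2$.

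For the lower bound in (i), take $\varepsilon^2=\psi^{\rm o}(r)$ and define $N$ in the same way. Then $(NT)^{-\beta}\ge8\varepsilon^2/9$, and Case 1 applies. ∎

**Proof of Theorem 3.** Assign each individual to a nearest $g_k$, and let the nonempty groups $G_k$ have sizes $n_k$. Apply (1) with $S$ equal to the group of $i$, and average over $i$. The triangle inequality gives
$$
\frac1n\sum_k\frac1{n_k}\sum_{i,j\in G_k}\|m_i-m_j\|^2\le4\delta^2, \tag{12}
$$
and concavity gives
$$
\sum_k\frac{n_k}n(n_kT)^{-\beta}\le\Big(\frac K{nT}\Big)^\beta,\qquad
\sum_k\frac{n_k}n\log\frac{en}{n_k}\le1+\log K. \tag{13}
$$
Together with $\Psi_i\le CT^{-\beta}$, these prove the upper bound.

For the lower bound, apply Lemma 3 to each individual under three priors supported on $\mathcal P(K,\delta)$.

1. Draw all curves independently from (C1), with $M=1$ and $s^2=\delta^2\wedge c_3T^{-\beta}$. Every curve is within $\delta$ of zero.
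2. Form $K$ groups of size at most $M=\lceil n/K\rceil$. Draw one curve per group independently from (C1), with $s^2=c_3(MT)^{-\beta}$.
3. Draw all curves independently from (C2), with the largest permitted $s$. At most $K$ distinct curves occur.

The resulting lower bounds are constant multiples of $\delta^2\wedge T^{-\beta}$, $(K/(nT))^\beta$ and $T^{-\beta}\wedge(\log K)/T$. Their maximum is of the stated order. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $u=2\log n$ and $S$ equal to the group of $i$, and take a union bound over $i$. For large $C_*$ we have $\delta\le\Delta/8$ and, with probability at least $1-4/n$, $\max_i\|\widehat m_i-m_i\|\le\Delta/8$. The estimated distances are then at most $3\Delta/8$ within groups and at least $3\Delta/4$ between groups. ∎

**Lemma 2.** *There is a distribution $\pi$, admissible in the sense of Section 2.2, that satisfies (3) for every $d>0$.*

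**Proof.** For integers $k,l\ge1$, consider the balls $\mathcal H(d,2R)$ in which every $2^{-l}$-separated set has at most $e^k$ elements. Let $\mathcal U_{kl}$ be their union with $\{0\}$. The balls are nested, so $\mathcal U_{kl}$ has the same property. Let $\mathcal G_{kl}$ be a maximal $2^{-l}$-separated subset of $\mathcal U_{kl}$, and put
$$
\pi_0=\sum_{k,l\ge1}2^{-k-l}\,{\rm Unif}(\mathcal G_{kl}),\qquad
\pi(g)=\tfrac12I\{g=0\}+\tfrac14\pi_0(g)+\tfrac14\pi_0(-g).
$$
By Kolmogorov and Tikhomirov (1961), an $\varepsilon$-separated subset of $\mathcal H(d,2R)$ has at most $\exp(C\varepsilon^{-1/d})$ elements. Thus $\mathcal H(d,2R)\subset\mathcal U_{kl}$ for $k=\lceil C2^{l/d}\rceil$. Each $f$ in this ball is within $2^{-l}$ of some $g$ with $\ell(g)\le2k+l+2\le C2^{l/d}$. Choosing $2^{-l}\asymp M^{-d/(2d+1)}$ gives (3). ∎

**Lemma 3.** *In a Gaussian panel, draw $f$ uniformly from $\mathcal C(H,s)$ and assign it to at most $M$ specified individuals. Let all other curves be independent of $f$. If $s^2\le H/(MT)$, every estimator satisfies $\mathbb E\|\check f-f\|^2\ge e^{-2}s^2/4$.*

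**Proof.** This is Assouad's argument. Changing one sign of $\theta$ gives a Kullback–Leibler divergence of at most $2MTs^2/H\le2$. By Lemma 2.6 of Tsybakov (2009), any guess of that sign is wrong with probability at least $e^{-2}/4$. Guess it by the sign of $\langle\check f,\varphi(H\cdot-h+1)\rangle$. By Bessel's inequality, each wrong guess contributes at least $s^2/H$ to $\|\check f-f\|^2$. Summing over $h$ completes the proof. ∎

### 6.3 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Put $\varepsilon^2=(\lambda/T)^\gamma$ and $\omega^2=H\lambda/T$. The squared error is at most $4R^2$, so we may assume that $T/\lambda$ exceeds a large constant. The choice of $H$ and the condition $d\ge1$ give
$$
H^{-d}\asymp\varepsilon\le C\omega,\qquad \sqrt{\lambda/T}\le\varepsilon,\qquad \omega\sqrt{\lambda/T}\le\varepsilon^2,\qquad \omega^{3/2}\le\varepsilon. \tag{14}
$$
By Lemma 4, $\widehat f_{jl}=m_j+U_{jl}+\zeta_{jl}$. Outside an event of probability $1/T$, all $j$ and $l$ satisfy $\|U_{jl}\|\le C\omega$ and $\|\zeta_{jl}\|\le C\varepsilon$.

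For a pair $(i,j)$, write $f=m_i-m_j$, $U_l=U_{il}-U_{jl}$ and $\zeta_l=\zeta_{il}-\zeta_{jl}$. Then
$$
\widehat d_{ij}=\langle f+\zeta_1,f+\zeta_2\rangle+\langle U_1,f+U_2+\zeta_2\rangle+\langle f+\zeta_1,U_2\rangle .
$$
For fixed $h$, Lemma 4 and Bernstein's inequality give $|\langle U_l,h\rangle|\le C\|h\|\sqrt{\lambda/T}$ with probability at least $1-e^{-3\lambda}$. The blocks are independent, so this applies conditionally to the last two terms. By (14), outside an event of probability $C/T$ determined by the first two blocks,
$$
\big|\widehat d_{ij}-\|m_i-m_j\|^2\big|\le\tfrac12\|m_i-m_j\|^2+C\varepsilon^2\qquad\text{for all }j .
$$
Comparing $\widehat S$ with a set of $N$ nearest individuals gives
$$
\tfrac12\max_{j\in\widehat S}\|m_j-m_i\|^2+(\widehat NT)^{-\beta}\le\tfrac32r_{i,N}^2+(NT)^{-\beta}+C\varepsilon^2. \tag{15}
$$

Let bars denote averages over $\widehat S$. The projection onto $\{\|f\|\le R\}$ cannot increase the error. Before that projection, the error is
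$$
(P_Jm_i-m_i)+P_J(\bar m-m_i)+P_J\bar\zeta_3+P_J\bar U_3 .
$$
The first term has squared norm at most $CJ^{-2d}\le C\{\varepsilon^2+(\widehat NT)^{-\beta}\}$. The second is controlled by (15), and the third has norm at most $C\varepsilon$. Given the first two blocks, the fourth has mean squared norm at most $CJ/(\widehat NT)\le C(\widehat NT)^{-\beta}$, by (A1) and Lemma 4. The exceptional events contribute $C/T\le C\varepsilon^2$. Now (15) proves the first assertion.

For the second, take $N=1$ or $N=\lceil n_k/2\rceil$ for $i\in G_k$. In the latter case $r_{i,N}^2\le2n_k^{-1}\sum_{j\in G_k}\|m_j-m_i\|^2$, and (12) and (13) apply. ∎

**Proof of Theorem 5.** Suppose that such an estimator $\check m$ exists. We build a test that contradicts (BPC). The Gaussian conversion and cloning follow Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

Let $\epsilon'=\min\{\epsilon,(b-1/2)/2\}$, and let $H$ be the largest power of two not exceeding $T^{2/(4d+1)}$. Set
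$$
n'=n\lceil\log n\rceil,\qquad N=\lceil n'/K\rceil,\qquad k=\lfloor H^{1/2-\epsilon'}\rfloor,\qquad\sigma=1/\log T .
$$
For large $T$, these parameters satisfy the conditions of (BPC). Each approximation below costs $o(1)$ in total variation, so we may analyze the approximating laws.

*Step 1. Gaussian rows.* Keep the first $n$ rows of the matrix. Under the alternative, their planting indicators are $n$ draws without replacement from an urn of size $n'$. By Theorem 4 of Diaconis and Freedman (1980), these are within total variation $4n/n'$ of independent Bernoulli variables with mean $p_0=N/n'$.

Let $\mathsf n_\sigma$ be the $N(\sigma,1)$ density. Replace each one by a draw from $\mathsf n_\sigma$. Replace each zero by a draw from the density proportional to $(2\mathsf n_0-\mathsf n_\sigma)_+$. The latter is obtained by rejection sampling from $\mathsf n_0$, with acceptance probability at least $1/2$, stopped after $T$ trials. A fair bit then becomes standard normal up to total variation
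$$
\int(\mathsf n_\sigma-2\mathsf n_0)_++2^{-T}\le e^{-c\log^2T}.
$$
This is negligible after summing over the $nH$ entries.

Multiply the columns by independent random signs, and apply the orthogonal Hadamard matrix to each row. Planted rows now have law $N(\theta^{(1)},I_H)$, and all other rows have law $N(0,I_H)$. The vector $\theta^{(1)}$ has a known law $\nu$ that is easy to sample, and $|\theta^{(1)}|^2=k\sigma^2$. By Hoeffding's inequality,
$$
\nu\big\{\max_h|\theta_h|>\sqrt{k/H}\big\}\le2He^{-1/(2\sigma^2)}. \tag{16}
$$

*Step 2. Hiding the planted group among others.* Draw $\theta^{(2)},\dots,\theta^{(K-1)}$ independently from $\nu$, and put
$$
p=\frac{p_0}{1+(K-2)p_0}\ge\frac1{2K}.
$$
Treat the rows independently. With probability $p$ for each $l=2,\dots,K-1$, overwrite the row by a fresh $N(\theta^{(l)},I_H)$ vector. Otherwise keep it.

Under the alternative, a row is planted and kept with probability $p_0\{1-(K-2)p\}=p$. Hence the $K-1$ nonzero groups are exchangeable. Call the resulting rows $X_j$ and their means $\theta_j$.

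*Step 3. A panel.* Let $Z_j$ be independent standard normal vectors, and set $Y_j=(X_j+Z_j)/\sqrt2$ and $Y_j'=(X_j-Z_j)/\sqrt2$. Given the means, these are independent $N(\theta_j/\sqrt2,I_H)$ vectors.

Draw uniform covariates. Let $\mathbf V_j$ be the $T\times H$ matrix with entries $\sqrt{H/(2T)}\,\varphi(Hx_{jt}-h+1)$. Its columns are orthogonal, and their squared norms have mean $1/2$. By Bernstein's inequality, all these norms are at most one except with probability $nHe^{-cT/H}=o(1)$. With fresh standard normal vectors $Z_j'$, put
$$
(y_{j1},\dots,y_{jT})^\top=\mathbf V_jY_j+(I_T-\mathbf V_j\mathbf V_j^\top)^{1/2}Z_j' .
$$
This is a Gaussian panel with curves $m_j=\frac12\sqrt{H/T}\,f_{\theta_j}$ and with $\mu_j$ equal to the standard normal $\tau$-quantile.

Let $\mathcal E$ be the event that every coordinate of $\theta^{(1)},\dots,\theta^{(K-1)}$ is at most $\sqrt{k/H}$ in absolute value. By (16), $\mathbb P(\mathcal E)\to1$. Since $k/T\le H^{-2d-\epsilon'}$, the panel belongs to $\mathcal P(K,0)$ on $\mathcal E$ for large $T$. Each nonzero curve has squared norm $s^2=k\sigma^2/(4T)$, and $T^{-\gamma-\epsilon}=o(s^2)$.

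*Step 4. The test.* Run $\check m$ on the panel. Let $\check\theta_j$ be the vector with coordinates $\langle\check m_j,\varphi(H\cdot-h+1)\rangle$. Reject if some *kept* row has $\check\theta_j\ne0$ and
$$
\check\theta_j^\top Y_j'/|\check\theta_j|>2\sqrt{\log n}.
$$
Under the null, kept rows have mean zero and their $Y_j'$ are independent of the panel. So the test rejects with probability at most $1/n$.

Under the alternative, let $S_1$ be the set of planted rows that were kept. The event $\mathcal E$ is symmetric in the groups, and the estimator sees only the panel. Exchangeability therefore gives
$$
\mathbb E\Big[I_{\mathcal E}\sum_{j\in S_1}\|\check m_j-m_j\|^2\Big]\le\frac n{K-1}\,O(T^{-\gamma-\epsilon})=o(ns^2/K).
$$
Also $|S_1|\ge n/(4K)$ with probability tending to one, because $n/K\to\infty$. By Markov's inequality, with probability tending to one some $j\in S_1$ has $\|\check m_j-m_j\|\le s/2$.

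Choose the first such $j$. This choice does not involve the noise in $Y_j'$. The cosine between $\check\theta_j$ and $\theta^{(1)}$ is at least $1/2$, so the statistic is conditionally normal with variance one and mean at least $\sigma\sqrt{k/8}$. This mean exceeds a fixed positive power of $T$, so the test rejects with probability tending to one. This contradicts (BPC). ∎

The last lemma is a Bahadur representation in the style of Chaudhuri (1991).

**Lemma 4.** *Suppose that the conditions of Theorem 4 hold and that $T/\lambda$ exceeds a large constant. Then $\widehat f_{jl}=m_j+U_{jl}+\zeta_{jl}$, where $U_{jl}$ and $\zeta_{jl}$ depend only on block $l$ of individual $j$. The term $U_{jl}$ is an average of $T'$ independent mean-zero functions $\xi_t$ with*
$$
\|\xi_t\|^2\le CH,\qquad\mathbb E\langle\xi_t,h\rangle^2\le C\|h\|^2\quad\text{for all }h\in L^2 .
$$
*With probability at least $1-1/T$, all $j$ and $l$ satisfy $\|U_{jl}\|\le C\omega$ and $\|\zeta_{jl}\|\le C\varepsilon$.*

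**Proof.** The fit separates over cells, so fix $j$, $l$ and a cell $\mathcal I$. Let $z(x)$ be the vector of Legendre polynomials of degree at most $q$ on $\mathcal I$, set to zero elsewhere and scaled so that $H\int zz^\top=I_{q+1}$. Then $|z|\le C$. Choose $a_0$ with $|z^\top a_0-\mu_j-m_j|\le CH^{-d}$ on $\mathcal I$.

A subgradient of the rescaled check loss at $a_0+v$ is
$$
G_T(v)=\frac H{T'}\sum_tz(x_t)\big[I\{y_t\le z(x_t)^\top(a_0+v)\}-\tau\big].
$$
Let $G=\mathbb EG_T$ and $X=G_T(0)-G(0)$. Let $f_j(\cdot\mid x)$ be the conditional error density, and put $\Gamma=H\,\mathbb E\{f_j(0\mid x_t)z(x_t)z(x_t)^\top\}$. The eigenvalues of $\Gamma$ lie in $[B^{-2},B^2]$. By (A5), for small $v$,
$$
G(v)=\Gamma v+O(H^{-d}+|v|^2).
$$

Each of the following three bounds holds with probability at least $1-e^{-5\lambda}$. First, Bernstein's inequality gives $|X|\le C\omega$.

Second, fix a large constant $C_1$, and cover the ball $|v|\le C_1\omega$ by a grid of mesh $\omega^2$ with at most $T^C$ points. At a grid point, count the observations in $\mathcal I$ whose residual is at most $C\omega^2$ in absolute value. This count has mean $O(T\omega^2/H)=O(\lambda)$. By Bernstein's inequality, all these counts are $O(\lambda)$. Hence $G_T(v)$ differs by $O(\omega^2)$ from its value at the nearest grid point. It also differs by $O(\omega^2)$ from any other subgradient at $v$.

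Third, at a grid point each coordinate of $G_T(v)-G_T(0)$ has variance $O(H\omega/T)$ and summands of size $O(H/T)$. Bernstein's inequality bounds its deviation from its mean by $C\omega^{3/2}$, simultaneously over the grid.

Together these bounds give
$$
G_T(v)=X+\Gamma v+O(H^{-d})+O(\omega^{3/2})\qquad\text{uniformly for }|v|\le C_1\omega,
$$
where only the last constant depends on $C_1$. Choose $C_1$ large and then $\omega$ small. Then $v^\top G_T(v)>0$ on the sphere $|v|=C_1\omega$, so by convexity every minimizer $\widehat v$ lies in the ball. Zero is a subgradient at $\widehat v$, so $G_T(\widehat v)=O(\omega^2)$. By (14),
$$
\widehat v=-\Gamma^{-1}X+O(\varepsilon).
$$
A union bound makes this hold for all $3nH$ choices of individual, block and cell, with probability at least $1-1/T$.

Finally, use the cell that contains $x_t$ to define
$$
\xi_t^0(x)=-Hz(x)^\top\Gamma^{-1}z(x_t)\big[I\{y_t\le z(x_t)^\top a_0\}-\tau\big].
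$$
This function is bounded by $CH$ and supported on one cell, and each cell has probability at most $B/H$. Hence $\|\xi_t^0\|^2\le CH$ and $\mathbb E\langle\xi_t^0,h\rangle^2\le C\|h\|^2$. On the event above, the uncentered fit equals
$$
\mu_j+m_j+\frac1{T'}\sum_t(\xi_t^0-\mathbb E\xi_t^0)+O(\varepsilon)
$$
uniformly in $x$, and the average in this display is $O(\omega)$. Subtracting the integral is an orthogonal projection that removes $\mu_j$ and preserves the $L^2$ bounds. Let $\xi_t$ be the projection of $\xi_t^0-\mathbb E\xi_t^0$, and let $\zeta_{jl}$ be the remainder. ∎
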